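# The Price of Logical Equivariance on Two Consecutive Board Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model reads a square board as a row-major string, and its predictions should rotate and reflect with the board. Hong et al. (2026) characterized when one relative-score attention head has this property and left full Transformers open. We determine how closely a Transformer that makes substantial use of position can achieve it on two consecutive board sizes, $n$ and $n+1$. We assume unmasked softmax attention and one token per cell. Depth, width and positional encoding are arbitrary, provided that no parameter depends on the sequence length. Let $S$ be the model's sensitivity, an explicit product of head counts, Lipschitz constants and exponentiated logit ranges. For a fixed vocabulary, the smallest achievable equivariance error per cell, on the worst input, is $\Theta(1/\log S)$ for $S$ between a large constant and $cn/(\log n)^{3/2}$. It is zero for $S\ge 9n$. The lower bound holds because the symmetries of the two boards generate, up to boundary effects, a Margulis expander modulo $n+2$. It extends to the token marginals of random-order masked diffusion samplers, with $S$ replaced by the sensitivity of the sampler.

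## 1. Introduction

Turning a puzzle on the table does not change its solution, but it does change the string that a language model receives. Hong et al. (2026) call consistency under such changes *logical equivariance* (LE). They find that diffusion language models lack it, and that neither scaling nor training on all eight views removes the gap.

Their theory covers one attention head. A row-major relative-score head is exactly equivariant under the square group $D_4$ only if its offsets collapse into two or three classes. This leaves several ways out. A model could use many layers, accept a small error, or replace relative scores with a learned position table. On a single board size the table suffices, since it can store the coordinates of every cell.

A language model, however, uses the same parameters for inputs of different sizes. We ask what equivariance costs when the model must serve just two sizes, $n$ and $n+1$.

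The answer rests on an arithmetic identity. On a $9\times9$ board, transposing the cell $(2,5)$ gives position 47. Transposing on a $10\times10$ board swaps decimal digits and gives position 74, which is the cell $(8,2)$ of the original board. Here $8\equiv2-5\pmod{11}$. In general, the two transpositions compose to
$$(r,c)\longmapsto(r-c,\;r)\pmod{n+2}. \tag{1}$$
Each board has only eight symmetries. Together, the symmetries of the two boards mix pairs of positions exponentially fast.

Our results concern unmasked row-major Transformers whose parameters do not depend on the sequence length:

- **A lower bound at every depth and width.** Fix the vocabulary. If the sensitivity satisfies $S\le cn/(\log n)^{3/2}$ and the model makes substantial use of position, its worst-case orbit gap is $\Omega(1/\log S)$ on one of the two sizes. A corresponding bound holds for random-order diffusion samplers.
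- **Matching constructions.** For $S$ above a constant, one head attains gap $O(1/\log S)$ by spreading its attention evenly over spatial scales. At $S=9n$ the gap can be zero.
- **An expansion theorem.** The symmetries of two consecutive row-major boards satisfy a Poincaré inequality on pairs of positions, with an absolute constant and a vanishing additive error.

## 2. Related Work

**Diffusion Language Models and Presentation Bias.** Masked diffusion models generate by repeated bidirectional denoising (Sahoo et al., 2024; Nie et al., 2025). The closest work to ours is the rigidity theorem of Hong et al. (2026), which treats exact equivariance of one relative-score head on one board. We treat approximate equivariance of the final output and impose no symmetry on hidden states. In exchange, we need two board sizes and large $n$.

**Equivariant Attention.** Symmetry can be built into convolution and attention by weight sharing (Cohen & Welling, 2016; Romero & Cordonnier, 2021). Ông & Bökman (2026) classify multi-head layers that are equivariant under an action on token features. Shahverdi et al. (2026) show that identifiable equivariant networks are layerwise equivariant. These results concern exact symmetry under one group action. Our question is how well two actions on the same positions can be approximated at once.

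**Sensitivity of Attention.** Hahn (2020) showed that individual tokens have little influence under bounded softmax attention. Castin et al. (2024) study Lipschitz bounds and the mean-field form of attention. Our stability estimates in Appendix A.1 use these ideas.

**Expanders.** Margulis (1973) constructed expanders from affine maps of a discrete torus, and Gabber & Galil (1981) obtained explicit constants. We use the relative property (T) behind that construction, together with the theorem of Selberg (1965). Both are stated in Appendix A.4. Deriving mixing from a Poincaré inequality with an additive error follows Röckner & Wang (2001). Our contribution is to find this structure in row-major serialization and to derive a sharp bound on equivariance from it.

## 3. Logical Equivariance Across Board Sizes

### 3.1. Orbit Gap and Spatial Content

Let $\Lambda_n=\{0,\dots,n-1\}^2$, and identify the cell $(r,c)$ with position $nr+c$. Each $g\in D_4$ then gives a permutation $g_n$ of $\{0,\dots,n^2-1\}$. Permutations act on sequences by $(\pi x)_{\pi i}=x_i$.

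Let $\Sigma$ be a finite vocabulary containing $0$ and $1$. A *predictor* $F$ assigns to each string $x\in\Sigma^N$ one distribution $F(x)_i$ on $\Sigma$ per position. We compare outputs by mean total variation,
$$\|P-P'\|=\frac1N\sum_i\mathrm{TV}(P_i,P'_i).$$
The *orbit gap* on one size and on two consecutive sizes is
$$\mathrm{Gap}_n(F)=\max_{x\in\Sigma^{n^2},\,g\in D_4}\|F(g_nx)-g_nF(x)\|,\qquad \varepsilon_n(F)=\max\{\mathrm{Gap}_n(F),\mathrm{Gap}_{n+1}(F)\}.$$

A predictor can have zero gap by ignoring position. Call $G$ a *bag-of-tokens* predictor if $G(x)_i$ depends only on $x_i$ and the token counts of $x$. Such a predictor gives the same answer at every masked cell. The *spatial content* of $F$ is its distance from this class:
$$\mathrm{Spat}_n(F)=\inf_{G\text{ bag-of-tokens}}\ \max_{x\in\Sigma^{n^2}}\|F(x)-G(x)\|.$$

### 3.2. Transformers and Their Sensitivity

The initial states are $h_i=E_i(x_i)$. A layer with $H$ heads computes
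$$o_i^a=\sum_j\operatorname{softmax}_j\!\big(\ell^a_{ij}(h_i,h_j)\big)\,V^a_{ij}(h_j),\qquad h_i\leftarrow M_i(h_i,o_i^1,\dots,o_i^H). \tag{2}$$
The maps $E_i,\ell^a_{ij},V^a_{ij},M_i$ may depend arbitrarily on the indices $i,j$, but not on the length $N$. This includes learned position tables, RoPE and arbitrary pairwise biases. The map $M_i$ contains the residual connections, normalization and MLP.

The states of each layer lie in a metric space. The final states are the output distributions, with the metric TV. Values lie in the unit ball of a Euclidean space, and $M_i$ is defined for all head outputs in that ball. Any scaling of values is absorbed into $M_i$.

Each layer has constants $B\ge0$ and $K_1,K_2\ge1$ such that:

1. For fixed $a,i,z$, the scores $\ell^a_{ij}(z,z')$ vary by at most $B$ over all $j,z'$.
2. Scores and values are $K_1$-Lipschitz in each state argument.
3. $M_i$ is $K_2$-Lipschitz for the sum of the distances in its arguments.

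The *gain* of the layer is $6HK_1K_2e^B$. The **sensitivity** $S$ is the product of the gains of all layers. Width enters only through these constants. A standard unmasked RoPE Transformer with fixed weights has a finite sensitivity that does not depend on $n$.

## 4. Main Results

Logarithms are natural. The letters $C,c$ denote positive absolute constants unless stated otherwise.

### 4.1. The Optimal Orbit Gap

**Theorem 4.1 (Lower bound).** *Let $F$ be a Transformer of the form (2) with sensitivity at most $S$. Let $\eta\in(0,1)$ and $n\ge3$ satisfy*
$$|\Sigma|^2S(\log n)^{3/2}\le c\,\eta\, n. \tag{3}$$
*Then*
$$\mathrm{Spat}_n(F)\le C\log\!\Big(\frac{|\Sigma|S}{\eta}\Big)\,\varepsilon_n(F)+\eta. \tag{4}$$

**Theorem 4.2 (Upper bounds).** *There is an absolute constant $S_0$ such that the following hold.*

*(a) If $S_0\le S\le n$, there is a model with one layer, one head and sensitivity at most $S$ such that $\mathrm{Spat}_n\ge1/10$ and*
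$$\mathrm{Gap}_{n+k}\le C\,\frac{\log(2+k)}{\log S}\qquad(0\le k\le n).$$
*Its scores depend only on the offset $j-i$.*

*(b) If $n\ge4$, there is a model with one layer, one head and sensitivity at most $9n$ such that $\mathrm{Spat}_n\ge1/4$ and $\varepsilon_n=0$.*

Let $\varepsilon^\star(n,S)$ be the infimum of $\varepsilon_n(F)$ over all models (2) with sensitivity at most $S$ and $\mathrm{Spat}_n(F)\ge1/10$. Taking $\eta=1/20$ in Theorem 4.1 and applying Theorem 4.2 gives the following.

**Corollary 4.3 (Price of equivariance).** *For $n\ge4$, with constants depending only on $|\Sigma|$,*
$$\varepsilon^\star(n,S)=\begin{cases}\Theta(1/\log S), & S_0\le S\le cn/(\log n)^{3/2},\\[2pt] 0, & S\ge9n.\end{cases}$$

**Practical meaning.** Below the threshold, reaching gap $\varepsilon$ requires sensitivity $e^{\Theta(1/\varepsilon)}$. The bound applies to every choice of weights, so it also constrains data augmentation and equivariance losses. Near $S=n$, the model becomes able to detect the $2n+1$ extra tokens of the larger board. It can then switch between two separate computations.

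### 4.2. Why Two Row-Major Boards Conflict

Put $q=n+2$ and view $\Lambda_n$ as a subset of the torus $X=(\mathbb Z/q)^2$. Extend each $g_n$ by the identity outside $\Lambda_n$. Each $g_{n+1}$ maps all but at most $2n+1$ of the first $n^2$ positions into the first $n^2$ positions. Extend this partial map to a permutation of $X$ in any way. We call these sixteen permutations of $X$ the *board symmetries*.

For $\Phi:X^2\to\mathbb R$, write $\Phi^\pi(u,v)=\Phi(\pi u,\pi v)$. Variances and $L^2$ norms refer to the uniform probability measure.

**Theorem 4.4 (Two-size expansion).** *For all sufficiently large $n$, there is a set $\mathcal G$ of five permutations of $X$ with the following properties.*

*(a) Each agrees, outside $O(n)$ points, with a product of $O(1)$ board symmetries and their inverses.*

*(b) Every $\Phi:X^2\to[-1,1]$ satisfies*
$$\operatorname{Var}(\Phi)\le C\sum_{\pi\in\mathcal G}\|\Phi^\pi-\Phi\|_2^2+C\,\frac{(\log q)^3}{q^2}.$$

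**Practical meaning.** A bounded table of pairwise scores that is nearly symmetric on both boards is nearly constant in mean square. The table need not be a function of offsets.

For a deep network, we apply a random sequence of $O(\log S)$ symmetries to the input. Each application changes the canonicalized output by $O(\varepsilon_n+S/n)$. Afterwards, the averages computed by all attention heads are essentially determined by token counts. This is the source of the logarithm in (4).

The row-major order matters. Suppose instead that cells are listed orbit by orbit, with the eight-element orbits first. For large $n$, the first $8\lfloor n^2/16\rfloor$ positions then form an invariant set on both boards. Outputting its indicator gives zero gap and constant spatial content at constant sensitivity.

### 4.3. Masked Diffusion Sampling

Suppose $\Sigma$ contains a mask token, to which the denoiser assigns probability zero. A *random-order sampler* has a schedule $p_1,\dots,p_T\in[0,1]$, shared by both board sizes. At step $s$, each masked position is selected independently with probability $p_s$. Selected positions are filled independently from the denoiser's current predictions. The marginal laws of the final tokens define a predictor $F_{\rm samp}$.

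**Theorem 4.5 (Samplers).** *Let the denoiser be a model (2) with sensitivity $S$.*

*(a) Theorem 4.1 holds for $F_{\rm samp}$, with $S$ replaced in both (3) and (4) by $S_*=\prod_s(1+p_sS)$.*

*(b) For $\eta\in(0,1)$, $n\ge n_0(S,|\Sigma|,\eta)$ and every schedule,*
$$\mathrm{Spat}_n(F_{\rm samp})\le CS\log\!\Big(\frac{|\Sigma|S}{\eta}\Big)\,\varepsilon_n(F_{\rm samp})+\eta.$$

**Practical meaning.** Distributional LE, as defined by Hong et al. (2026), implies that the token marginals have zero gap. For a fixed denoiser on large boards, no number of random-order steps achieves it on both sizes while keeping spatial content bounded away from zero.

## 5. Limitations & Discussion

The orbit gap is a maximum over all strings. A model can have a smaller gap on a restricted set, such as valid puzzles. We have not computed the constants, and we claim no numerical bound for $9\times9$ Sudoku. The sensitivity is a worst-case product, and condition (3) can fail for practical deep models.

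Attention masks, row delimiters and confidence-based decoding are outside our setting. So is any method that is given the board width, such as two-dimensional coordinates recomputed for each size or averaging over views at test time. Our results give a reason to supply that information.

Three questions remain open: the optimal gap between $cn/(\log n)^{3/2}$ and $9n$, the lower bound for two nonconsecutive sizes, and whether serving $k+1$ consecutive sizes requires the factor $\log(2+k)$ in Theorem 4.2(a).

## 6. Conclusion

A learned position table can give a Transformer exact square symmetry on one board size. On two consecutive row-major sizes, the symmetries generate an expander. For unmasked Transformers with length-independent parameters and substantial spatial content, the optimal orbit gap therefore decays only as $1/\log S$, until the sensitivity comes within a polylogarithmic factor of the board width.

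## A. Proofs

Absolute constants may change from line to line.

### A.1. Two stability properties of Transformers

The lower bound uses only two properties of a predictor $F$, each with a parameter $S\ge1$.

Let $\mu=(\mu_j)_{j<N}$ be distributions on $\Sigma$. Call a random string $y\in\Sigma^N$ *$\theta$-balanced for $\mu$* if
$$\mathbb E\,\Big|\frac1N\sum_j\big(\phi_j(y_j)-\mathbb E_{\mu_j}\phi_j\big)\Big|\le\theta$$
for all deterministic maps $\phi_j$ from $\Sigma$ into the unit ball of a common Euclidean space.

**(P1)** Let $x,x'$ have lengths $N\le N'$ and agree on a set $I$ of positions. Put $\theta=1-|I|/N'$. Then
$$\frac1{N'}\sum_{i\in I}\mathrm{TV}\big(F(x)_i,F(x')_i\big)\le S\theta.$$

**(P2)** For each $\mu$ there are maps $\Psi_i$ from tokens to distributions such that every $y$ that is $\theta$-balanced for $\mu$ satisfies
$$\mathbb E\,\big\|F(y)-(\Psi_i(y_i))_i\big\|\le|\Sigma|\,S\,(\theta+N^{-1/2}).$$

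**Lemma A.1.** *A model (2) with sensitivity $S$ satisfies (P1) and (P2).*

*Proof.* **One layer.** Run a layer on any nonempty set of positions, with two state sequences as inputs. Let $\delta_j$ be their distance at position $j$, and let $\bar\delta$ be the mean of the $\delta_j$.

In row $i$ of a head, the two logits for key $j$ differ by some $\Delta_j$ with $|\Delta_j|\le K_1(\delta_i+\delta_j)$. Interpolate linearly between the two rows of logits. The range stays at most $B$, so each attention weight $A_j$ is at most $e^B$ times the uniform weight. With values held fixed, the derivative of the head output $o$ is $\sum_jA_j\Delta_j(V_j-o)$. Its norm is at most $2K_1(\delta_i+e^B\bar\delta)$. Changing the values adds at most $K_1e^B\bar\delta$.

Each head therefore changes by at most $5K_1e^B\bar\delta$ on average over $i$. The new states have mean distance at most
$$K_2(1+5HK_1e^B)\bar\delta\le\Gamma\bar\delta,$$
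where $\Gamma$ is the gain of the layer.

**Accumulation.** Suppose two computations start from the same states, and that each head in each layer incurs an additional mean error of at most $2e^B\omega$. Their mean distances satisfy $D_l\le\Gamma_l(D_{l-1}+\omega/3)$ and $D_0=0$. Since every gain is at least 6, the final distance is at most
$$\frac{S\omega}{3}\Big(1+\frac16+\frac1{36}+\cdots\Big)=\frac25S\omega. \tag{5}$$
The same holds for expected errors.

**Proof of (P1).** We may assume $I$ is nonempty. Compare the computation on $x$ with the computation that uses only the positions in $I$. The other keys have total attention weight at most $e^B\theta$. Removing them and renormalizing changes a head output by at most $2e^B\theta$. By (5), the outputs differ by at most $2S\theta/5$ on average over $I$. The same holds for $x'$, and the two restricted computations are identical. This proves (P1).

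**Proof of (P2).** Define reference states $\bar h_i(\sigma)$ for every position $i$ and token $\sigma$, starting from $E_i(\sigma)$. For each head, put
$$w_{ij}(\sigma,\sigma')=\exp\ell_{ij}\big(\bar h_i(\sigma),\bar h_j(\sigma')\big),\qquad
\bar o_i(\sigma)=\frac{\sum_j\mathbb E_{\sigma'\sim\mu_j}\big[w_{ij}(\sigma,\sigma')V_{ij}(\bar h_j(\sigma'))\big]}{\sum_j\mathbb E_{\sigma'\sim\mu_j}\big[w_{ij}(\sigma,\sigma')\big]}.$$
Obtain the next reference states by applying $M_i$. Let $\Psi_i(\sigma)$ be the final one.

Fix $i$ and $\sigma$, and rescale the weights $w_{ij}(\sigma,\cdot)$ by a common factor so that they lie in $[1,e^B]$. Consider the actual head output for query $\bar h_i(\sigma)$ and keys $\bar h_j(y_j)$. Divide its numerator and denominator by $N$. By balance, each differs from its reference value by at most $e^B\theta$ in expectation. The denominator is at least 1 and $|\bar o_i(\sigma)|\le1$, so the head output has expected error at most $2e^B\theta$.

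The error at the random query token $y_i$ is at most the sum of the errors over all $\sigma$. Now apply (5) with $\omega=|\Sigma|\theta$. ∎

### A.2. The same properties for samplers

**Lemma A.2.** *The predictor $F_{\rm samp}$ satisfies (P1) and (P2) with parameter $S_*$.*

*Proof.* We couple two runs by sharing the selection coins at common positions and coupling each pair of token draws maximally.

For (P1), let $I_s\subseteq I$ be the set where the runs have agreed through step $s$, and put $\theta_s=1-|I_s|/N'$. Property (P1) for the denoiser gives $\mathbb E\theta_s\le(1+p_sS)\,\mathbb E\theta_{s-1}$. Hence $\mathbb E\theta_T\le S_*\theta$. Total variation is at most the probability of disagreement, so (P1) follows.

For (P2), put $\theta'=\theta+N^{-1/2}$. We build a reference run $\bar y^s$, starting from $\bar y^0=y$. Inductively, its coordinates are independent given $y$, with laws $R_i^s(\cdot\mid y_i)$. The kernels $R_i^s$ depend only on $\mu$, the denoiser and the schedule.

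The string $\bar y^s$ is then $\theta'$-balanced for $(\mu_iR_i^s)_i$. Indeed, the conditional mean of any test average is controlled by the balance of $y$, and its conditional variance is at most $1/N$.

Let $\Psi_i^s$ be the reference maps constructed in Lemma A.1 for these distributions. That proof bounds the denoiser's expected distance from them on $\bar y^s$ by $|\Sigma|S\theta'$. Perform step $s+1$ of the reference run using $\Psi_i^s(\bar y_i^s)$ in place of the denoiser. This continues the induction.

Let $d_s$ be the expected fraction of positions where the true and reference runs have disagreed by step $s$. Then $d_0=0$ and
$$d_s\le d_{s-1}+p_s\big(Sd_{s-1}+|\Sigma|S\theta'\big).$$
Thus $d_T\le(S_*-1)|\Sigma|\theta'$. This proves (P2) with $\Psi_i(\sigma)=R_i^T(\cdot\mid\sigma)$. ∎

### A.3. Affine maps from two boards

We prove Theorem 4.4(a). Put $m=n+1$. Write $\pi\approx\pi'$ when two permutations of $X$ agree outside $O(n)$ points. This relation is preserved by inverses and by products of bounded length. For $k\in\{n,m\}$, let $\tau_k$ be transposition and let $\rho_k$ be the mirror $c\mapsto k-1-c$ on the board of size $k$.

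**Translations.** The two half-turns are $i\mapsto n^2-1-i$ and $i\mapsto m^2-1-i$. Their composition is $i\mapsto i+2n+1$. Up to $\approx$, this is translation by $(2,1)$. Conjugating by $\tau_n$ and $\rho_n$ gives translations by $(1,2)$ and $(2,-1)$. Since
$$(1,2)-(2,1)+(2,-1)=(1,0),$$
we obtain $\alpha(r,c)=(r+1,c)$.

**Linear maps.** We have $\tau_n\approx\tau$, where $\tau(r,c)=(c,r)$. Since $n-1-c\equiv-c-3\pmod q$, the mirror $\rho_n$ and a translation give $\rho(r,c)=(r,-c)$.

Next, $\tau_n$ sends $(r,c)$ to position $nc+r$. There are two cases.

- If $r\ge c$, this position is $mc+(r-c)$. Then $\tau_m$ sends it to $m(r-c)+c=n(r-c)+r$.
- If $r<c$, it is $m(c-1)+(r-c+m)$. Then $\tau_m$ sends it to $m(r-c+m)+c-1=n(r-c+q)+r$.

The image lies in $\Lambda_n$ unless $r-c\in\{-1,-2\}$. This proves (1) in the form $\tau_m\tau_n\approx\beta$, where $\beta(r,c)=(r-c,r)$.

The integer maps $\tau,\rho,\beta$ generate $\mathrm{GL}_2(\mathbb Z)$. Indeed, $\tau\rho$ is the quarter-turn $(r,c)\mapsto(-c,r)$, and $\beta(\tau\rho)^{-1}$ is the shear $(r,c)\mapsto(r+c,c)$.

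**A piecewise translation.** If $c\ge r$, position $nr+c$ has coordinates $(r,c-r)$ on the larger board. The mirror $\rho_m$ sends it to
$$mr+n-(c-r)=n(r+1)+(2r-c).$$
This is the cell $(r,\,n+2r-c)$ when $c>2r$. It is the cell $(r+1,\,2r-c)$ when $r\le c\le2r$ and $r\le n-2$.

Let $\kappa$ be the board symmetry $\rho_m$ followed by the linear map $(r,c)\mapsto(r,2r-c)$. For $(r,c)\in\Lambda_n$, we get
$$\kappa(r,c)=\begin{cases}(r,c)+(0,2), & c>2r,\\ (r,c)+(1,2), & r\le c\le2r,\ r\le n-2.\end{cases} \tag{6}$$
The set $\mathcal G=\{\alpha,\tau,\rho,\beta,\kappa\}$ satisfies Theorem 4.4(a). ∎

### A.4. Expansion on pairs

We use two published results.

**Relative property (T)** (Margulis, 1973; Bekka et al., 2008, §4.2). For each finite generating set of $\mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2$ there is $c>0$ with the following property. In any unitary representation without nonzero $\mathbb Z^2$-fixed vectors, each vector $v$ is moved by at least $c\|v\|$ by some generator.

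**Selberg's theorem** (Selberg, 1965; Lubotzky, 1994, §§4.3–4.4). For each finite generating set of $\mathrm{SL}_2(\mathbb Z)$ there is $c>0$ with the following property. For every $q$, in any unitary representation of $\mathrm{SL}_2(\mathbb Z/q)$ without nonzero fixed vectors, each vector $v$ is moved by at least $c\|v\|$ by some generator.

*Proof of Theorem 4.4(b).* Put $\mathcal E=\sum_{\pi\in\mathcal G}\|\Phi^\pi-\Phi\|_2^2$.

**Step 1: the affine group.** Fix generators of $\mathrm{SL}_2(\mathbb Z)$ and of $\mathbb Z^2$. They are words of bounded length in $\alpha,\tau,\rho,\beta$, so each moves $\Phi$ by at most $C\sqrt{\mathcal E}$.

Split $L^2(X^2)$ into three orthogonal subspaces, each invariant under $\mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2$:

1. the vectors fixed by the whole group;
2. their orthogonal complement among the translation-fixed vectors;
3. the orthogonal complement of the translation-fixed vectors.

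Selberg's theorem applies to the second subspace, and relative property (T) applies to the third. Hence the projection $\Phi_0$ onto the first satisfies
$$\|\Phi-\Phi_0\|_2^2\le C\mathcal E. \tag{7}$$

Put $\gamma(w)=\gcd(w_1,w_2,q)$. The Euclidean algorithm gives an element of $\mathrm{SL}_2(\mathbb Z)$ taking $w$ to some $(e,0)$. Applying it again to $(e,q)\equiv(e,0)$ gives $(\gamma(w),0)$. Therefore $\Phi_0(u,v)=\psi(\gamma(v-u))$ for a function $\psi$ on the divisors of $q$. Since $\Phi_0$ is an orbit average, $|\psi|\le1$.

**Step 2: using $\kappa$.** By (7), $\|\Phi_0^\kappa-\Phi_0\|_2^2\le C\mathcal E$. Consider integer points
$$v\in[0.5n,0.6n]\times[0.7n,0.8n],\qquad w\in\mathcal B:=[0.4n,0.5n]\times[0,0.1n].$$
The point $u=v-w$ lies in the first region of (6), and $v$ lies in the second. Thus $\kappa v-\kappa u=w+e_1$, where $e_1=(1,0)$. There are at least $cq^2$ choices of $v$, so
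$$\frac1{q^2}\sum_{w\in\mathcal B}\big|\psi(\gamma(w+e_1))-\psi(\gamma(w))\big|^2\le C\mathcal E. \tag{8}$$

**Step 3: counting.** Let $C_0$ be a large constant, and let $d\mid q$ with $d\le q/(C_0\log q)$. The points of $\mathcal B\cap d\mathbb Z^2$ have the form $w=dw'$. Here $w'$ ranges over a rectangle with at least $s=\lfloor0.1n/d\rfloor\ge(C_0/20)\log q$ integers on each side.

If $\gamma(w)\ne d$, then $w'\equiv0\pmod p$ for some prime $p\mid q$. If $\gamma(w+e_1)\ne1$, then $dw'\equiv-e_1\pmod p$ for some prime $p\mid q$. For a given $p$, each condition describes at most one residue class of $w'$. One class covers a fraction at most $(1/p+1/s)^2\le p^{-2}+2/s$ of the rectangle.

Since $\sum_pp^{-2}<0.453$ and $q$ has at most $\log_2q$ prime factors, the excluded fraction is at most
$$0.906+\frac{4\log_2q}{s}\le0.95$$
when $C_0$ is large. So at least $cq^2/d^2$ points $w\in\mathcal B$ satisfy both $\gamma(w)=d$ and $\gamma(w+e_1)=1$. These sets are disjoint for different $d$. By (8),
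$$\sum_{d\mid q,\ d\le q/(C_0\log q)}d^{-2}\,|\psi(d)-\psi(1)|^2\le C\mathcal E.$$

The fraction of $w\in X$ with $\gamma(w)=d$ is at most $d^{-2}$. The remaining divisors are $d=q/k$ with $k<C_0\log q$, and together they account for a fraction at most $(C_0\log q)^3/q^2$. Hence
$$\|\Phi_0-\psi(1)\|_2^2\le C\mathcal E+C(\log q)^3/q^2.$$
Combining this with (7) proves the theorem. ∎

Define a random step as follows. With probability $1/2$ it is the identity. Otherwise it is $\pi^{\pm1}$, with $\pi\in\mathcal G$ and the sign chosen uniformly.

**Lemma A.3 (Mixing).** *Let $g$ be a product of $2t$ independent steps, and put*
$$\zeta=e^{-ct}+C(\log q)^{3/2}/q.$$

*(a) If $f:X\to[-1,1]$ has mean zero and $\phi$ maps $X$ into a Euclidean unit ball, then*
$$\mathbb E_g\big|\mathbb E_u\,f(g^{-1}u)\phi(u)\big|\le\zeta.$$

*(b) If $\psi:X\to[-1,1]$, then $\mathbb E_u\big|\mathbb E_g\psi(gu)-\mathbb E_v\psi(v)\big|\le\zeta$.*

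*Proof.* Let $P$ be the averaging operator of one step on $L^2(X^2)$. It is self-adjoint and satisfies $0\le P\le I$. It preserves means and the bound $|\Phi|\le1$. Moreover,
$$\operatorname{Var}(\Phi)-\operatorname{Var}(P\Phi)\ge\langle(I-P)\Phi,\Phi\rangle=\mathcal E/20.$$
Theorem 4.4(b) gives $\operatorname{Var}(P\Phi)\le(1-c)\operatorname{Var}(\Phi)+C(\log q)^3/q^2$. Iterating, with suitable constants in $\zeta$, yields
$$\operatorname{Var}(P^t\Phi)\le\zeta^2\qquad\text{whenever }|\Phi|\le1.$$
Taking $\Phi(u,v)=\psi(u)$ proves (b).

For (a), put $\Phi(u,v)=f(u)f(v)$ and $\Phi'(u,v)=\langle\phi(u),\phi(v)\rangle$. The function $\Phi$ has mean zero, and $g^{-1}$ has the same law as $g$. Thus
$$\mathbb E_g\big|\mathbb E_u f(g^{-1}u)\phi(u)\big|^2=\langle P^t\Phi,P^t\Phi'\rangle\le\sqrt{\operatorname{Var}(P^t\Phi)\operatorname{Var}(P^t\Phi')}\le\zeta^2.\qquad∎$$

### A.5. The lower bounds

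*Proof of Theorem 4.1.* We use only (P1), (P2) and $S\ge1$. If the constant in (3) is small, then $n$ is large enough for Theorem 4.4, and $q^2\le2n^2$.

For $z\in\Sigma^X$, define $\widetilde F(z)$ to be $F(z|_{\Lambda_n})$ on $\Lambda_n$ and a fixed distribution elsewhere. Norms of such outputs are averages over $X$. For a permutation $\pi$ of $X$, put
$$\delta(\pi)=\max_z\|\widetilde F(\pi z)-\pi\widetilde F(z)\|.$$
Then $\delta(\pi\pi')\le\delta(\pi)+\delta(\pi')$ and $\delta(\pi^{-1})=\delta(\pi)$.

**Step 1: each generator has small defect.** If $\pi\approx\pi'$, then $\pi z$ and $\pi'z$ differ at $O(n)$ positions, as do $\pi\widetilde F(z)$ and $\pi'\widetilde F(z)$. By (P1),
$$|\delta(\pi)-\delta(\pi')|\le CS/n.$$

A symmetry of the smaller board has defect at most $\mathrm{Gap}_n$. Now let $\pi$ be the board symmetry that comes from $g_m$, where $m=n+1$. Let $I$ be the set of $i<n^2$ with $g_mi<n^2$. Put $x=z|_{\Lambda_n}$ and extend it to any string $x^+$ of length $m^2$. The strings $(\pi z)|_{\Lambda_n}$ and $g_mx^+$ agree on $g_mI$. For $i\in I$, compare in turn
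$$\widetilde F(\pi z)_{\pi i},\qquad F(g_mx^+)_{g_mi},\qquad F(x^+)_i,\qquad\widetilde F(z)_i.$$
Sum over $i\in I$ and divide by $q^2$. The first and third comparisons cost at most $CS/n$ by (P1). The second costs at most $\mathrm{Gap}_{n+1}$. The points outside $I$ cost $O(1/n)$.

Theorem 4.4(a) now gives
$$\delta(\pi)\le C(\varepsilon_n+S/n)\qquad(\pi\in\mathcal G). \tag{9}$$

**Step 2: a mixed board is balanced.** Fix $x\in\Sigma^{n^2}$ and extend it by zeros to $z\in\Sigma^X$. Let $\mu$ be the token distribution of $z$. It depends only on the token counts of $x$.

Take $g$ from Lemma A.3 and put $y=(gz)|_{\Lambda_n}$. Let $f_\sigma(u)=\mathbf 1[z_u=\sigma]-\mu(\sigma)$. For test maps $\phi_j$, extended by zero outside $\Lambda_n$,
$$\frac1{n^2}\sum_{j\in\Lambda_n}\big(\phi_j(y_j)-\mathbb E_\mu\phi_j\big)=\frac{q^2}{n^2}\sum_\sigma\mathbb E_u\,f_\sigma(g^{-1}u)\,\phi_u(\sigma).$$
By Lemma A.3(a), $y$ is $2|\Sigma|\zeta$-balanced for the constant family $\mu_j=\mu$.

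Take the maps $\Psi_u$ from (P2). Outside $\Lambda_n$, let $\Psi_u$ be the fixed distribution used in $\widetilde F$. We may assume $\zeta\ge1/n$, so
$$\mathbb E_g\big\|\widetilde F(gz)-\big(\Psi_u((gz)_u)\big)_u\big\|\le3|\Sigma|^2S\zeta. \tag{10}$$

**Step 3: return to the original board.** By (9), $\delta(g)\le Ct(\varepsilon_n+S/n)$. Apply $g^{-1}$ inside the norm in (10) and use convexity:
$$\big\|\widetilde F(z)-\big(\mathbb E_g\Psi_{gu}(z_u)\big)_u\big\|\le Ct(\varepsilon_n+S/n)+3|\Sigma|^2S\zeta.$$
Let $\bar\Psi(\sigma)=\mathbb E_v\Psi_v(\sigma)$. Apply Lemma A.3(b) to each of the $|\Sigma|^2$ functions $v\mapsto\Psi_v(\sigma)(\sigma')$. It shows that replacing $\mathbb E_g\Psi_{gu}(z_u)$ by $\bar\Psi(z_u)$ costs at most $|\Sigma|^2\zeta$.

The map $\bar\Psi$ depends on $x$ only through $\mu$. Hence $G(x)_u=\bar\Psi(x_u)$ is a bag-of-tokens predictor, and
$$\mathrm{Spat}_n(F)\le Ct\,\varepsilon_n+\frac{CtS}{n}+C|\Sigma|^2S\Big(e^{-ct}+\frac{(\log n)^{3/2}}{n}\Big).$$

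Choose $t=\lceil C'\log(|\Sigma|S/\eta)\rceil$, with $C'$ large enough that the exponential term is at most $\eta/2$. Condition (3) gives $|\Sigma|S/\eta\le n$, so $t=O(\log n)$. The other two error terms total at most $C|\Sigma|^2S(\log n)^{3/2}/n$. This is at most $\eta/2$ when the constant in (3) is small. ∎

*Proof of Theorem 4.5.* Part (a) follows from Lemma A.2 and the preceding proof.

For (b), let $\nu\in(0,1)$. Stop the sampler after the first step at which the partial sum of the $p_s$ reaches $\log(1/\nu)$, or at the end if this never happens. A position can change later only if it has not yet been selected. So the stopped predictor is within $\nu$ of $F_{\rm samp}$ on every input. Its parameter satisfies $S_*\le(e/\nu)^S$.

For $n$ large in terms of $S,|\Sigma|,\eta,\nu$, part (a) with tolerance $\eta/2$ gives
$$\mathrm{Spat}_n(F_{\rm samp})\le C\log\!\Big(\frac{2|\Sigma|(e/\nu)^S}{\eta}\Big)\big(\varepsilon_n(F_{\rm samp})+2\nu\big)+\frac\eta2+\nu.$$
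Take $\nu=(c\eta/(|\Sigma|S))^2$ with $c$ small. The logarithm is then $O(S\log(|\Sigma|S/\eta))$, and the terms proportional to $\nu$ total at most $\eta/2$. ∎

### A.6. The constructions

We identify a distribution on $\{0,1\}$ with the probability it gives to $1$. Other input tokens are treated as $0$.

*Proof of Theorem 4.2(a).* Put
$$J=\lfloor\log_4(S/132)\rfloor,\qquad a_s=\lfloor2^{-s-2}n\rfloor,\qquad Q_s=\{na+b:|a|,|b|\le a_s\}\quad(1\le s\le J).$$
Since $S_0\le S\le n$, we have $J\ge c\log S$ and $a_s\ge\sqrt n$. Also $|Q_s|=(2a_s+1)^2\ge4^{-s-2}n^2$.

Use the scores $\ell_{ij}=\log w_{j-i}$ and the values $x_j$, and output the result of the head:
$$w_d=\frac1{n^2}+\sum_{s=1}^J\frac{\mathbf 1[d\in Q_s]}{|Q_s|},\qquad F(x)_i=\frac{\sum_jw_{j-i}x_j}{\sum_jw_{j-i}}.$$
Here $K_1=K_2=1$ and $e^B\le1+16\sum_{s\le J}4^s\le22\cdot4^J$. The sensitivity is at most $132\cdot4^J\le S$.

**Comparison with a convolution.** Consider a board of size $n+k$, and extend $x$ by zero to $\mathbb Z^2$. Define
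$$(A_kx)(u)=\frac1J\sum_{s=1}^J\ \mathbb E_{|a|,|b|\le a_s}\,x\big(u+(a,\,b-ka)\big).$$
On this board, the offset $na+b$ corresponds to the displacement $(a,b-ka)$ whenever the displaced cell stays on the board.

Let $b_u$ count the scales $s$ for which $u$ is at distance less than $(1+k)a_s$ from the boundary. Every other scale contributes exactly $1$ to the denominator of $F(x)_u$, and exactly its term of $JA_kx$ to the numerator. The constant part of $w$ contributes at most $4$ to each. Therefore
$$|F(x)_u-(A_kx)(u)|\le2(4+b_u)/J.$$
The mean of $b_u$ is at most $\sum_s\min\{1,(1+k)2^{-s}\}\le C\log(2+k)$.

**Removing the shear.** We use a standard dyadic Fourier estimate. Let $\lambda_s(\xi)$, for $\xi\in(\mathbb R/\mathbb Z)^2$, be the Fourier transform of the uniform law on $\{-a_s,\dots,a_s\}^2$. Let $|\xi|$ be the larger of the distances of $\xi_1,\xi_2$ to the integers. Then
$$|1-\lambda_s(\xi)|\le Ca_s|\xi|,\qquad|\lambda_s(\xi)|\le\frac{C}{a_s|\xi|}.$$
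The shear replaces $\xi$ by $\xi'=(\xi_1-k\xi_2,\xi_2)$, and $|\xi|/(1+k)\le|\xi'|\le(1+k)|\xi|$. Since the $a_s$ decrease geometrically, for $\xi\neq0$ we have
$$\sum_s|\lambda_s(\xi')-\lambda_s(\xi)|\le C\sum_s\min\Big\{1,\ (1+k)a_s|\xi|,\ \frac{1+k}{a_s|\xi|}\Big\}\le C\log(2+k).$$
By Plancherel's theorem, $A_k-A_0$ has operator norm at most $C\log(2+k)/J$ on $\ell^2(\mathbb Z^2)$. Cauchy–Schwarz and the previous comparison give
$$\|F(x)-A_0x\|\le C\log(2+k)/J$$
for every board $x$ of size $n+k$. The operator $A_0$ is exactly $D_4$-equivariant on every board. This proves the bound on $\mathrm{Gap}_{n+k}$.

**Spatial content.** On the board of size $n$, let $x$ be zero on the upper half. On the lower half, let it alternate between rows of zeros and rows of ones. Outside a fraction $O(2^{-s})$ of the cells, the average at scale $s$ equals $0$ on the upper half and $1/2+O(1/a_s)$ on the lower half. Thus $F(x)$ is within $O(1/J)$ of the function equal to $0$ above and $1/2$ below.

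Each half contains at least $n^2/4-O(n)$ zeros, and a bag-of-tokens predictor gives all of them the same output. Hence $\mathrm{Spat}_n(F)\ge1/8-O(1/J)$. This is at least $1/10$ when $S_0$ is large. ∎

*Proof of Theorem 4.2(b).* Give key $j$ the score $(\log n)\,\mathbf 1[j\ge n^2]$ and the value $\mathbf 1[j\ge n^2]$. The head outputs $o=0$ on the smaller board. On the larger board it outputs
$$o^*=\frac{n(2n+1)}{n^2+n(2n+1)}\ge\frac23.$$

On each board, choose a union of $D_4$-orbits that covers between $1/4$ and $3/4$ of the cells. This is possible for $n\ge4$, because orbits have at most eight cells. Let $\chi_i$ and $\chi_i'$ be the indicators of these two sets of positions.

Let $M_i$ output $(1-\omega)\chi_i+\omega\chi_i'$, where $\omega$ is $o/o^*$ clipped to $[0,1]$. Then $K_1=1$, $K_2\le3/2$ and $e^B=n$, so the sensitivity is at most $9n$. On each board the output is a fixed invariant pattern, so $\varepsilon_n=0$. On a constant input, every bag-of-tokens predictor is constant across cells, so $\mathrm{Spat}_n\ge1/4$. ∎
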